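# Joint Tail Probabilities of Power-Enhanced Two-Sample Mean Tests for High-Dimensional Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests that combine a quadratic-type and a maximum-type statistic are usually calibrated as if the two were independent. For compositional data, Li, Xue, Yang and Yu (2024) justified this through convergence in distribution, which does not control small $p$-values. We determine the joint null tail of their two statistics with vanishing *relative* error. The formula includes an explicit factor for the dependence between them. It allows $\log p=o(n^{1/3})$ and reaches polynomially small probabilities under three moments. For sub-Gaussian data with a sufficiently flat spectrum, it reaches probabilities $\exp\{-o(n^{1/3})\}$. Both exponents $1/3$ are optimal. As consequences we obtain the original theorem under weaker assumptions, a necessary and sufficient condition for independence in the tails, and the exact asymptotic sizes of the Fisher and Cauchy combination tests at vanishing levels.

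## 1 Introduction

Microbiome studies record the relative abundances of many taxa, and a first question is whether two populations differ on average. Since the proportions sum to one, the comparison is made on log-ratios (Aitchison, 1982). It is often repeated over many subgroups or outcomes, so each test must be accurate at a very small level.

Quadratic-type tests (Chen and Qin, 2010) detect many weak differences. Maximum-type tests (Cai, Liu and Xia, 2014; Cao, Lin and Li, 2018) detect a few strong ones. Their combination rests on asymptotic independence, which has been studied by Li and Xue (2015), Chen and Feng (2022), Feng et al. (2024) and Shi (2026), among others. Theorem 1 of Li, Xue, Yang and Yu (2024), hereafter LXYY, establishes it for compositional data. That theorem requires four moments and a bound on the largest coordinate, which forces $\log p=o(n^{1/7})$. It concerns fixed thresholds, and LXYY discuss small levels only informally.

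In this work we find the joint tail of the quadratic statistic $Q$ and the maximum statistic $M$. In a moderate deviation zone, for $x\ge0$,
$$
P(Q>x,\,M>t)\sim\bar\Phi(x)\,e^{\kappa x^3/6}\Big[1-\exp\Big\{-2\bar\Phi(\sqrt t)\sum_{j=1}^pe^{w_jxt}\Big\}\Big],
$$
where $\bar\Phi=1-\Phi$, and $\kappa$ and $w_j$ are explicit functions of the covariance matrix. The factors $e^{w_jxt}$ describe the dependence, and they show exactly when the statistics may be treated as independent. At fixed thresholds we recover the theorem of LXYY with three moments, no bound on the largest coordinate, and the optimal range $\log p=o(n^{1/3})$.

The closest recent results are of two kinds. Shu and Zhu (2026) approximate the joint law of U-statistics and a maximum, allowing strong dependence. They assume sub-Gaussian coordinates and $\log^3(pn)\log n\,(\log\log n)^2=o(n)$, and their error is absolute. Relative errors, including the optimal zone, are known for a self-normalized maximum alone (Qiu, Chen and Shao, 2025; Wu, Guo and Zhou, 2026; Wu, Yang, Zhou and Guo, 2026; see also Su and Zhao, 2026). Our contribution is the *joint* tail, which marginal results do not determine and for which we know of no earlier relative-error theorem. Tail approximations for combinations of dependent $p$-values in other settings appear in Liu and Xie (2020) and Yang and Xue (2026).

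The proof borrows several ideas. Isolating finitely many extreme coordinates follows Li and Xue (2015) and Feng et al. (2024), and we combine it with Cramér's tilting. The soft maximum is used as in Chernozhukov, Chetverikov and Kato (2013). Lindeberg replacement with relative error appears in Kuchibhotla, Mukherjee and Banerjee (2021) and Wu, Guo and Zhou (2026). As in Jing, Shao and Wang (2003), we use the fact that one observation can raise a squared self-normalized sum by only a bounded amount.

Section 2 defines the tests, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Mean Tests for Compositional Data

A composition with log-basis $\delta\in\mathbb R^p$ has entries $e^{\delta_j}/\sum_ke^{\delta_k}$. Its centered log-ratio transform is $G\delta$, where $G=I_p-p^{-1}1_p1_p^\top$. Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be two independent i.i.d. samples of transformed vectors. As in LXYY, the log-bases share a covariance matrix $\Omega$. Both samples then have the singular covariance matrix $\Sigma=G\Omega G=(\sigma_{jk})$. We assume $\sigma_{jj}>0$ and write $r_{jk}$ for the corresponding correlations. The null hypothesis is $H_0:EX_1=EY_1$. The two distributions may otherwise differ.

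Put $n=n_1+n_2$ and $m=n_1n_2/n$. The maximum-type statistic is
$$
M=m\max_{j\le p}\frac{(\bar X_j-\bar Y_j)^2}{\hat\gamma_j},\qquad
\hat\gamma_j=\frac1n\Big\{\sum_i(X_{ij}-\bar X_j)^2+\sum_i(Y_{ij}-\bar Y_j)^2\Big\}.
$$
Let $\hat\Sigma_1,\hat\Sigma_2$ be the unbiased sample covariance matrices. The quadratic-type statistic is $Q=T/\hat\sigma$, where
$$
T=|\bar X-\bar Y|^2-\frac{\operatorname{tr}\hat\Sigma_1}{n_1}-\frac{\operatorname{tr}\hat\Sigma_2}{n_2},\qquad
\hat\sigma^2=\frac{2\hat t_{11}}{n_1(n_1-1)}+\frac{2\hat t_{22}}{n_2(n_2-1)}+\frac{4\hat t_{12}}{n_1n_2}.
$$
We use the standard unbiased U-statistics for $\operatorname{tr}\Sigma^2$. Thus $\hat t_{11}$ averages $\{(X_a-X_b)^\top(X_c-X_d)\}^2/4$ over distinct indices, $\hat t_{22}$ is its analogue for the second sample, and $\hat t_{12}$ averages $\{(X_a-X_b)^\top(Y_c-Y_d)\}^2/4$ over $a\ne b$, $c\ne d$. Ratios with zero denominator are set to zero.

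### 2.2 The Power-Enhanced Tests

Let $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$. LXYY use the $p$-values $p_Q=\bar\Phi(Q)$ and $p_M=1-F(M-2\log p+\log\log p)$, and form
$$
F_n=-2\log p_Q-2\log p_M,\qquad C_n=\omega_Q\cot(\pi p_Q)+\omega_M\cot(\pi p_M).
$$
We take the weights to be fixed and positive, with sum one. The Fisher test rejects when $F_n\ge q^F_\alpha$, the upper $\alpha$-quantile of $\chi^2_4$. The Cauchy test rejects when $C_n\ge q^C_\alpha=\cot(\pi\alpha)$. We also consider replacing $p_M$ by
$$
\tilde p_M=1-\exp\{-2p\bar\Phi(\sqrt M)\}.
$$

## 3 Theoretical Properties

Limits are taken as $n,p\to\infty$, and the distributions may depend on $n$. A sequence $\ell=\ell_n\to\infty$ sets the depth of the approximation: we study probabilities down to $e^{-\ell}$. Put $L=\ell+\log p$ and
$$
s=(2\operatorname{tr}\Sigma^2)^{1/2},\qquad
\epsilon=\frac{\lambda_1(\Sigma)}s,\qquad
\kappa=\frac{8\operatorname{tr}\Sigma^3}{s^3},\qquad
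w_j=\frac{(\Sigma^2)_{jj}}{s\,\sigma_{jj}},
$$
where $\lambda_1$ is the largest eigenvalue. Then $0<\kappa\le4\epsilon$ and $0<w_j\le\epsilon$. We write $\|\cdot\|_r$ for the $L^r$ norm.

**Assumption 1.** $L=o(n^{1/3})$, and one of the following holds for both $Z=X_1-EX_1$ and $Z=Y_1-EY_1$.

(a) For constants $q\ge3$, $K_0$ and $c_1<q/2-1$, we have $\|v^\top Z\|_q\le K_0\|v^\top Z\|_2$ for all $v\in\mathbb R^p$, and $\ell\le c_1\log n$.

(b) For a constant $K_0$, we have $\|v^\top Z\|_r\le K_0\sqrt r\,\|v^\top Z\|_2$ for all $v\in\mathbb R^p$ and $r\ge2$.

**Remark 1.** These inequalities pass from the log-basis to the transformed data by linearity. Assumption 1(i) of LXYY is the case $q=4$.

**Assumption 2.** $\epsilon L\to0$.

**Remark 2.** For $\ell=O(\log p)$ this reads $\epsilon\log p\to0$. LXYY require $\epsilon(\log p)^{1+\alpha_0}\to0$ for some $\alpha_0>0$. They also bound the variances above and below, which we do not need.

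**Assumption 3.** The ratio $n_1/n$ is bounded away from $0$ and $1$.

**Assumption 4.** There are constants $r_0<1$ and $c_0>0$, a sequence $\rho=o(1/\log p)$, and a set $\Upsilon$ of at most $pe^{-c_0\sqrt\ell}$ indices, such that $|r_{jk}|\le r_0$ for distinct $j,k\notin\Upsilon$ and
$$
\max_{j\notin\Upsilon}\operatorname{card}\{k\notin\Upsilon:|r_{jk}|>\rho\}=p^{o(1)}.
$$

**Remark 3.** Any set $\Upsilon$ of size $o(p)$ is allowed if $\ell$ grows slowly enough. We read Assumption 4 of LXYY in the customary way: their $\Upsilon$ has size $o(p)$, and their part (ii) concerns distinct indices.

With $x_+=\max(x,0)$, define
$$
J(x)=\bar\Phi(x)e^{\kappa x_+^3/6},\qquad
\Lambda(x,t)=2\bar\Phi(\sqrt t)\sum_{j=1}^pe^{w_jx_+t},\qquad
J(x,t)=J(x)\{1-e^{-\Lambda(x,t)}\}.
$$

**Theorem 1 (Joint Tail).** *Under Assumptions 1–4 and $H_0$, for every fixed $A>0$,*
$$
P(Q>x,\ M>t)=\{1+o(1)\}J(x,t)+o(e^{-\ell})
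$$
*and $P(Q>x)=\{1+o(1)\}J(x)+o(e^{-\ell})$, uniformly in $-\infty\le x\le A\sqrt\ell$ and $0\le t\le AL$.*

Fixed thresholds give the first consequence.

**Corollary 1.** *Suppose that the moment inequality in Assumption 1(a) holds with $q=3$, that $\log p=o(n^{1/3})$ and $\epsilon\log p\to0$, and that Assumptions 3 and 4 hold, with $\Upsilon$ only required to have size $o(p)$. Then under $H_0$, for all $x,y\in\mathbb R$,*
$$
P(Q\le x,\ M-2\log p+\log\log p\le y)\to\Phi(x)F(y).
$$
*The same is true with any ratio-consistent estimator of $\operatorname{Var}T$ in place of $\hat\sigma^2$. These hypotheses are implied by those of Theorem 1 of LXYY.*

The restriction $L=o(n^{1/3})$ cannot be relaxed, even for bounded data.

**Proposition 1.** *Let $\zeta$ be a fixed bounded variable with mean $0$, variance $1$ and third moment $\mu_3\ne0$. Let $n_1=n_2$ and $p\ge n^3$. Suppose the log-basis entries are independent, distributed as $\zeta$ in the first group and as $-\zeta$ in the second. If $t\sim cn^{1/3}$ with $c>0$ and $\Lambda(0,t)=O(1)$, then*
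$$
P(M>t)\sim1-\exp\{-\Lambda(0,t)\cosh(\mu_3c^{3/2}/3)\}.
$$
*Hence Theorem 1 can fail if either $\log p$ or $\ell$ has order $n^{1/3}$, and Corollary 1 can fail in the first case.*

To describe independence in the tails, let
$$
\mathcal T_n=\big\{(x,t):\ t\ge0,\ \bar\Phi(x)\min\{1,p\bar\Phi(\sqrt t)\}\ge e^{-\ell}\big\},\qquad
\mathcal R(x,t)=\frac{P(Q>x,M>t)}{P(Q>x)P(M>t)}.
$$

**Theorem 2 (Independence in the Tails).** *Suppose Assumptions 1–4 and $H_0$ hold.*

(i) *Along any sequence $(x,t)\in\mathcal T_n$ with $p\bar\Phi(\sqrt t)=O(1)$, we have $\mathcal R(x,t)\to1$ if and only if $p^{-1}\sum_je^{w_jx_+t}\to1$.*

(ii) *If $\ell=O(\log p)$ and $\rho=(\log p)^{-1-\alpha_0}$ for a constant $\alpha_0>0$, then $\mathcal R\to1$ uniformly on $\mathcal T_n$.*

Consider sub-Gaussian data that satisfy the conditions of LXYY with no exceptional indices. By part (ii), their factorization then holds in ratio down to probability $p^{-c}$, for every fixed $c$.

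We turn to the combined tests. For $a,b\ge0$ put
$$
\mathcal K(a)=e^{\kappa(2a)^{3/2}/6},\qquad
\mathcal C(b)=\Big(1+\frac b{\log p}\Big)^{-1/2},\qquad
\mathcal D(a,b)=\frac1p\sum_{j=1}^pe^{2\sqrt{2a}\,(b+\log p)w_j}.
$$
These factors account for the skewness of $Q$, the error of the Gumbel calibration, and the dependence, respectively.

**Theorem 3 (Asymptotic Size at Vanishing Levels).** *Under Assumptions 1–4 and $H_0$, with $\alpha=e^{-\ell}$,*
$$
\frac{P(F_n\ge q^F_\alpha)}\alpha\sim\int_0^1\mathcal K(v\ell)\,\mathcal C(\ell-v\ell)\,\mathcal D(v\ell,\ell-v\ell)\,dv,\qquad
\frac{P(C_n\ge q^C_\alpha)}\alpha\sim\omega_Q\mathcal K(\ell)+\omega_M\mathcal C(\ell).
$$
*If $\tilde p_M$ replaces $p_M$, both formulas hold with $\mathcal C\equiv1$.*

**Remark 4.** Suppose $\tilde p_M$ is used. Since $\mathcal K,\mathcal D\ge1$, the Cauchy test has size $\alpha\{1+o(1)\}$ if and only if $\kappa\ell^{3/2}\to0$. The Fisher test has this size if and only if, in addition, $\int_0^1\mathcal D(v\ell,\ell-v\ell)\,dv\to1$.

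**Remark 5.** After their Theorem 2, LXYY argue informally that $C_n$, computed with $p_M$, has a standard Cauchy tail. Theorem 3 proves this when $\ell=o(\log p)$ and $\kappa\ell^{3/2}\to0$, and gives the correction at smaller levels.

## 4 Examples

**Example 1 (Bounded spectrum).** Besides Assumptions 1–4, suppose that $\lambda_1(\Sigma)$ and $\max_j\sigma_{jj}^{-1}$ are bounded, as in the autoregressive design of LXYY. Then $\epsilon$, $\kappa$ and every $w_j$ have exact order $p^{-1/2}$. The criterion in Theorem 2(i) becomes $x_+t=o(\sqrt p)$.

With $\tilde p_M$, each combined test has size $\alpha\{1+o(1)\}$ if and only if $\log(1/\alpha)=o(p^{1/3})$. With $p_M$, accuracy is lost much earlier. At $\alpha=p^{-c}$, the size divided by $\alpha$ tends to $2/(1+\sqrt{1+c})$ for the Fisher test and to $\omega_Q+\omega_M/\sqrt{1+c}$ for the Cauchy test.

**Example 2 (One taxon weakly correlated with all others).** Take Gaussian log-bases with $n_1=n_2=p$ and $\Omega=I_p+uu^\top$, where $u^\top1_p=0$, $u_1=1$ and $|u_j|\asymp p^{-3/8}$ for $j\ge2$. Then $\Sigma=G+uu^\top$, $\epsilon\asymp w_1\asymp p^{-1/4}$ and $\kappa\asymp p^{-1/2}$. All assumptions hold with $\ell=p^{1/5}$.

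Here $\mathcal K(\ell)\to1$. So $p_Q$, $\tilde p_M$ and their Cauchy combination are all accurate at level $\alpha=e^{-\ell}$. However, $\mathcal D(v\ell,\ell-v\ell)\ge p^{-1}\exp(cp^{1/20})$ for $1/4\le v\le3/4$. The size of the Fisher test divided by $\alpha$ therefore tends to infinity, through dependence alone.

## 5 Conclusion

We have strengthened the asymptotic independence theorem of LXYY to a joint tail formula with vanishing relative error, under weaker conditions and in the optimal range of dimensions. The formula determines how far into the tail the Fisher and Cauchy combinations remain accurate. The results are asymptotic and assume a common covariance matrix. We do not claim that the depth $\ell\le c_1\log n$ under finite moments is optimal.

## Supplement: Proofs

The constants $c,C>0$ may depend on fixed parameters but not on $n$. In Sections S.1–S.4, Assumptions 1–4 and $H_0$ are in force. In the range of Theorem 1, Assumption 2 gives, uniformly,
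$$
\epsilon(1+x_+^2+t)=o(1),\qquad \max_jw_jx_+t=o(1)\min(t,\sqrt\ell).\tag{1}
$$

### S.1 The Gaussian model

Let $g\sim N(0,I_p)$, $B=\Sigma/s$ and $u_j=\Sigma^{1/2}e_j/\sqrt{\sigma_{jj}}$. Then $2\operatorname{tr}B^2=1$, $\|B\|=\epsilon$, $u_j^\top u_k=r_{jk}$ and $u_j^\top Bu_j=w_j$. Define
$$
Q^*=g^\top Bg-\operatorname{tr}B,\qquad R_j^*=(u_j^\top g)^2,\qquad M^*=\max_jR_j^*.
$$

**Lemma 1.** *Fix $d$ and $A$. Uniformly over orthogonal projections $\Pi$ of rank at most $d$, vectors $\eta$ in the range of $\Pi$ with $|\eta|^2\le AL$, and $-\infty\le x\le A\sqrt\ell$,*
$$
P(Q^*>x\mid\Pi g=\eta)\sim J(x)\exp(x_+\eta^\top B\eta).
$$

*Proof.* After a rotation, the conditional law of $Q^*$ is that of
$$
Y=\mu_0+\sum_k\{b_k(g_k^2-1)+c_kg_k\}.
$$
Here $\mu_0=\eta^\top B\eta-\operatorname{tr}(\Pi B)$, the $b_k\in[0,\epsilon]$ are the eigenvalues of $(I-\Pi)B(I-\Pi)$, and $\sum c_k^2\le4A\epsilon^2L$. Interlacing gives $0\le\operatorname{tr}B^r-\sum b_k^r\le d\epsilon^r$ for $r\ge1$. The cumulant generating function of $Y$ is
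$$
\psi(\theta)=\theta\mu_0+\sum_k\Big\{-\theta b_k-\tfrac12\log(1-2\theta b_k)+\frac{\theta^2c_k^2}{2(1-2\theta b_k)}\Big\}.
$$
At $\theta=x_+$, expansion yields
$$
\psi(\theta)=\theta\eta^\top B\eta+\theta^2/2+\kappa\theta^3/6+O(\theta\epsilon+\theta^4\epsilon^2+\theta^2\epsilon^2L).
$$
The remainder is $o(1)$ by Assumption 2. In the same way, $\psi'(\theta)=\theta+o(1)$ and $\psi''(\theta)=1+o(1)$.

Tilt the law by $e^{\theta Y-\psi(\theta)}$. The $g_k$ remain independent and normal. Each centered summand keeps its form, with coefficients at most $2b_k$ and $2|c_k|$ in absolute value. The third absolute central moments thus sum to $O(\epsilon+\epsilon^3L^{3/2})=O(\epsilon)$. By the Berry–Esseen theorem, the tilted law of $Y$ is within $O(\epsilon)$ of $N(\psi'(\theta),\psi''(\theta))$ in Kolmogorov distance.

Now $P(Y>x)=e^{\psi(\theta)-\theta^2}\tilde Eh(Y)$, where $\tilde E$ is the tilted expectation and $h(y)=e^{-\theta(y-\theta)}I(y>x)$. The function $h$ takes values in $[0,1]$ and has total variation at most $2$. If $\theta>0$, its integral is $1/\theta$. The densities of $N(\psi'(\theta),\psi''(\theta))$ and $N(\theta,1)$ differ by $o(1)$ both uniformly and in $L^1$. Hence
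$$
\tilde Eh(Y)=e^{\theta^2/2}\bar\Phi(x)+O(\epsilon)+o\{1/(1+\theta)\}.
$$
The first term is at least $c/(1+\theta)$, so it dominates. ∎

**Lemma 2.** *Uniformly in the range of Theorem 1, $P(Q^*>x)\sim J(x)$ and $P(Q^*>x,M^*>t)\sim J(x,t)$.*

*Proof.* The first claim is Lemma 1 with $\Pi=0$. Write $P_x=P(\cdot\mid Q^*>x)$ and $\Lambda=\Lambda(x,t)$. It suffices to prove $P_x(M^*>t)\sim1-e^{-\Lambda}$ along sequences on which $\Lambda$ has a limit in $[0,\infty]$. Suppose first that the limit is finite. By (1),
$$
t\ge\{2-o(1)\}\log p,\qquad \Lambda=p\,e^{-\{1/2+o(1)\}t}.\tag{2}
$$

*Step 1: finitely many exceedances.* Let $E_j=\{R_j^*>t\}$ and $\pi_j=2\bar\Phi(\sqrt t)e^{w_jx_+t}$. For a set $\mathcal I$ of fixed size $d$, let $\eta$ be the projection of $g$ on the span of $\{u_j:j\in\mathcal I\}$. For every fixed $A'$,
$$
P_x\Big(\bigcap_{\mathcal I}E_j\Big)=\{1+o(1)\}E\Big(e^{x_+\eta^\top B\eta};\bigcap_{\mathcal I}E_j\Big)+O(e^{-A'L}).\tag{3}
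$$
Indeed, Lemma 1 applies when $|\eta|^2$ is at most a large multiple of $L$. The remaining region is controlled by the chi-square tail, since $J(x)\ge e^{-CL}$ and $x_+\epsilon\to0$. As $\Lambda\ge e^{-CL}$, the last term of (3) is negligible even after summing over $p^d$ sets, and we omit it.

With $\varphi=\Phi'$, Mills' ratio gives, uniformly in $t\ge0$ as $a\to0$,
$$
\int_{z^2>t}e^{az^2}\varphi(z)\,dz\sim2e^{at}\bar\Phi(\sqrt t).\tag{4}
$$
Hence $P_x(E_j)\sim\pi_j$. By (1) and Assumption 4, $\sum_{j\in\Upsilon}\pi_j=o(\Lambda)$. We therefore discard $\Upsilon$.

*Step 2: neighbors.* We may assume $\rho\ge(\log p)^{-2}$. Call $j,k$ neighbors if $|r_{jk}|>\rho$ or $|u_j^\top Bu_k|>\epsilon\sqrt{2\rho}$. We show by the Halász–Montgomery argument that each index has $p^{o(1)}$ neighbors.

Let $N_0=p^{o(1)}$ be the maximum in Assumption 4. Fix $j$ and suppose $N$ indices $k$ satisfy the second inequality. Summing over them with suitable signs gives $N\epsilon\sqrt{2\rho}\le\epsilon|\sum\pm u_k|$. Thus $2\rho N^2\le NN_0+\rho N^2$, and $N\le N_0/\rho$.

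*Step 3: sets without neighbors.* If $\mathcal I$ contains no two neighbors, $z=(u_j^\top g)_{j\in\mathcal I}$ has covariance $\Gamma=I+O(\rho)$, and $\eta=\sum_j(\Gamma^{-1}z)_ju_j$. Therefore
$$
-\tfrac12z^\top\Gamma^{-1}z+x_+\eta^\top B\eta=\sum_{j\in\mathcal I}(x_+w_j-\tfrac12)z_j^2+O(\rho+x_+\epsilon\sqrt\rho)|z|^2.
$$
We have $tx_+\epsilon\sqrt\rho\le\rho t+tx_+^2\epsilon^2=\rho t+o(1)$. So (3) and (4) give
$$
P_x\Big(\bigcap_{\mathcal I}E_j\Big)=e^{O(\rho t)+o(1)}\prod_{\mathcal I}\pi_j.\tag{5}
$$

*Step 4: sets with neighbors.* There are at most $p^{k+o(1)}$ sets $\mathcal I$ whose neighbor graph has $k<d$ components. Keep one index from each component and one further index. The Gram matrix of these $k+1$ vectors is within $O(\rho)$ of a matrix that equals the identity, except for one pair of off-diagonal entries bounded by $r_0$ in absolute value. If all $k+1$ exceedances occur, the corresponding projection therefore satisfies
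$$
|\eta|^2\ge\{1-o(1)\}\,t\,\{k-1+2/(1+r_0)\}.
$$
By (2), (3) and the chi-square tail, these sets contribute in total at most
$$
\Lambda^k\exp\big[-\{1/(1+r_0)-1/2+o(1)\}t\big]=o(\Lambda^k).\tag{6}
$$

*Step 5: conclusion.* If $\Lambda\to\lambda\in(0,\infty)$, then $\rho t\to0$ and $\pi_j=p^{-1+o(1)}$. By Step 2, (5) and (6), the $d$th factorial moment of the number of exceedances tends to $\lambda^d$ for every $d$. That number is thus asymptotically Poisson with mean $\lambda$.

If $\Lambda\to0$, (2) gives $\rho t=o\{\log(1/\Lambda)\}$. By (5) and (6), $\sum_{j<k}P_x(E_j\cap E_k)=o(\Lambda)$, and Bonferroni's inequalities give the claim.

Finally let $\Lambda\to\infty$. By (1) and continuity, for each fixed $\lambda>0$ there is eventually $t'\in(t,3\log p)$ with $\Lambda(x,t')=\lambda$. Hence $\liminf P_x(M^*>t)\ge1-e^{-\lambda}$. Let $\lambda\to\infty$. ∎

### S.2 Probability bounds

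The statistics are invariant under a common shift, so we take the common mean to be zero. A *hybrid sample* consists of independent vectors $Z_1,\dots,Z_n$, where $Z_i$ is either the $i$th pooled observation or $N(0,\Sigma)$. Let $a_i=\sqrt m/n_1$ in the first group and $a_i=-\sqrt m/n_2$ in the second, so that $\sum a_i^2=1$. Put
$$
S=\sum_ia_iZ_i,\qquad V_j=\frac1n\sum_iZ_{ij}^2,\qquad R_j=\frac{S_j^2}{V_j},\qquad
U=\frac{mT}s=\frac1s\sum_{i\ne k}c_{ik}Z_i^\top Z_k.
$$
Here $|a_i|\le C/\sqrt n$, and the symmetric coefficients satisfy $|c_{ik}|\le C/n$.

For fixed $i$, a superscript $0$ means that $Z_i$ is set to zero. Then $U=U^0+Z_i^\top W$, where $W=2s^{-1}\sum_{k\ne i}c_{ik}Z_k$. Write $v=|\sqrt n\,\Sigma^{1/2}W|$ and $L_1=L+\log n$.

We use four known inequalities, each valid for $y>0$. In (P1)–(P3) the $\xi_k$ are independent and centered.

**(P1)** (Jing, Shao and Wang, 2003, Lemma 6.4.) For scalars,
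$$P\big[|\textstyle\sum\xi_k|>y\{4(\sum E\xi_k^2)^{1/2}+(\sum\xi_k^2)^{1/2}\}\big]\le8e^{-y^2/2}.$$

**(P2)** (Einmahl and Li, 2008, Theorem 3.1.) For vectors whose sum has covariance $\Gamma$, and $r>2$,
$$P\big(|\textstyle\sum\xi_k|\ge2E|\sum\xi_k|+y\big)\le e^{-y^2/(3\|\Gamma\|)}+C_ry^{-r}\sum E|\xi_k|^r.$$

**(P3)** (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1.) For $N$ scalars with $\|\xi_k\|_r\le Cr^2$ for all $r\ge1$,
$$P\{|\textstyle\sum\xi_k|\ge C'(\sqrt{Ny}+y^2)\}\le2e^{-y}.$$

**(P4)** (Hsu, Kakade and Zhang, 2012.) If a vector $\xi$ satisfies $Ee^{a^\top\xi}\le e^{a^\top\Gamma a/2}$ for all $a$, then
$$P(|\xi|^2>2\operatorname{tr}\Gamma+3\|\Gamma\|y)\le e^{-y}.$$

**Lemma 3.** *There is a constant $C_1$ such that the following hold uniformly over hybrid samples and $i$.*

(i) *Outside an event of probability $o(e^{-\ell}/n)$, $V_j^0\ge\sigma_{jj}/2$ and $R_j^0\le C_1L_1$ for all $j$.*

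(ii) *For each fixed $c>0$, $P(|Z_i^\top W|>c/\sqrt\ell)=o(e^{-\ell}/n)$.*

(iii) *$P(v>C_1)+\ell^{3/2}n^{-1/2}E(v^3;v>C_1)=o(e^{-\ell})$.*

(iv) *For the original sample, outside an event of probability $o(e^{-\ell})$, we have $Q=\{1+o(1/\ell)\}U$ and $M=\{1+o(1/L)\}\max_jR_j$, with nonrandom bounds on the error terms.*

*Proof.* By the Marcinkiewicz–Zygmund inequality in case (a), and by sub-Gaussianity in case (b), the moment inequality of Assumption 1 passes to linear combinations of the $Z_k$, with a larger constant. By Minkowski's inequality it passes to Euclidean norms of their linear images. Conditioning then shows that the inner product $\xi$ of two independent linear combinations satisfies
$$
\|\xi\|_q\le C\|\xi\|_2\ \text{ in case (a)},\qquad \|\xi\|_r\le Cr\|\xi\|_2\ \text{ in case (b)}.\tag{7}
$$
In case (a), $n^{1-q/2}\ell^C=o(e^{-\ell})$ for every $C$. In both cases, $n/\ell^2$ and $\sqrt{n/\ell}$ are of larger order than $L_1$.

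(i) The third moment bound gives $E\min(Z_{kj}^2/\sigma_{jj},C)\ge3/4$ for large $C$. By Hoeffding's inequality, $P(V_j^0<\sigma_{jj}/2)\le e^{-cn}$. Apply (P1) with $y^2=4L_1$ and take a union bound over $j$.

(ii) We have $\|Z_i^\top W\|_2\le C/\sqrt n$. By (7), the probability is at most $C(\ell/n)^{q/2}$ in case (a) and $2e^{-c'\sqrt{n/\ell}}$ in case (b).

(iii) The vector $\sqrt n\,\Sigma^{1/2}W$ has covariance at most $CB^2$, with trace $O(1)$ and norm $O(\epsilon^2)$. In case (a), (P2) gives
$$
P(v>C+y)\le e^{-cy^2/\epsilon^2}+Cn^{1-q/2}y^{-q}.
$$
In case (b), (P4) gives the same bound without the last term. Since $\epsilon^2\ell\to0$, this bounds $P(v>C_1)$. Integration bounds the truncated moment, except when $q=3$. In that case $Ev^3\le C$ suffices.

(iv) Apply (P1) within each group as in (i). Outside a negligible event, $\bar X_j^2+\bar Y_j^2\le CL_1V_j/n$ for all $j$. Since $\hat\gamma_j=V_j-(n_1\bar X_j^2+n_2\bar Y_j^2)/n$ and $LL_1=o(n)$, the claim about $M$ follows.

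Up to a factor $1+O(1/n)$, the ratio $m^2\hat\sigma^2/s^2$ is a convex combination of the three ratios $\hat t_{kl}/\operatorname{tr}\Sigma^2$. Each is a U-statistic $\hat\Theta$ whose kernel $\Theta$ has mean one. By (7), $\|\Theta\|_{q/2}\le C$ in case (a) and $\|\Theta\|_r\le Cr^2$ in case (b). By Hoeffding (1963, Section 5), $\hat\Theta$ is an average of variables distributed as $\bar\Theta$, the mean of $N\asymp n$ independent copies of $\Theta$. Fix $c>0$ and let $y_0=c/\ell$. Markov's and Jensen's inequalities give
$$
P(|\hat\Theta-1|>2y_0)\le y_0^{-1}E(|\bar\Theta-1|-y_0)_+=y_0^{-1}\int_{y_0}^\infty P(|\bar\Theta-1|>y)\,dy.
$$
In case (a), the integrand is at most $e^{-c'ny^2}+Cn^{1-q/2}y^{-q/2}$. For $q>4$ this follows from (P2). For $q\le4$ it follows from the inequality $E|\sum\xi_k|^r\le2\sum E|\xi_k|^r$, $1\le r\le2$, of von Bahr and Esseen (1965). In case (b), (P3) bounds the integrand by $2e^{-c'ny^2}+2e^{-c'\sqrt{ny}}$. In each case the right side is $o(e^{-\ell})$. Letting $c\to0$ slowly proves the claim about $Q$. ∎

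### S.3 Gaussian comparison with relative error

Let $\Psi(y)=y/(1+y)$. For $u\in\mathbb R$ and $r\in\mathbb R^p$ define
$$
f(u,r)=\Psi\big(e^{\beta(u-x)}\big)\,\Psi\Big(\sum_je^{\nu(r_j-t)}\Big).
$$

**Lemma 4.** *Fix $\nu\ge1$ and $A$. Uniformly in $0\le\beta\le A\sqrt\ell$ and $x,t\in\mathbb R$, the original sample satisfies*
$$
Ef(U,R)=\{1+o(1)\}Ef(Q^*,R^*)+o(e^{-\ell}).
$$
*The same holds if either factor of $f$ is replaced by one.*

*Proof.* Let $\phi_i=Ef(U,R)$ for the hybrid sample whose first $i$ vectors are original and whose others are Gaussian. Put $\Delta=\sqrt{L_1/n}$, so that $n\Delta^3\to0$. We first show that
$$
|\phi_i-\phi_{i-1}|\le C\Delta^3\phi_{i-1}+o(e^{-\ell}/n).\tag{8}
$$
Condition on all vectors except the $i$th, and assume the bounds of Lemma 3(i). Write $f[z]$ for $f(U,R)$ when $Z_i=z$. Define
$$
\varpi_j=\frac{e^{\nu R_j^0}}{\sum_ke^{\nu R_k^0}},\qquad
\zeta_j=\frac{\Delta|z_j|}{\sqrt{\sigma_{jj}}},\qquad
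\zeta=\Big(\sum_j\varpi_j\zeta_j^3\Big)^{1/3}+\beta|z^\top W|,
$$
and let $\mathcal Z=\{z:\beta|z^\top W|\le1\}$.

Call a positive function $\chi(z)$ *regular* if there are a linear form $\chi_1$ and a quadratic form $\chi_2$ such that
$$
|\chi_1|\le C\zeta,\quad|\chi_2|\le C\zeta^2\ \text{ on }\mathbb R^p,\qquad
\chi\le C,\quad|\chi-1-\chi_1-\chi_2|\le C\zeta^3\ \text{ on }\mathcal Z.
$$
The forms may depend on the conditioning variables, but the constants may not. When $\zeta>1$ the last bound follows from the others, so it needs checking only for $\zeta\le1$. It follows that $e^{\beta z^\top W}$ is regular, and that a product of two regular functions is regular.

Put $a=\sqrt n\,a_i$, $\tau_j=S_j^0/(V_j^0)^{1/2}$ and $y_j=z_j/(nV_j^0)^{1/2}$. Then $(1+|\tau_j|)|y_j|\le C\zeta_j$ and $R_j=(\tau_j+ay_j)^2/(1+y_j^2)$. Hence
$$
R_j-R_j^0=\frac{2a\tau_jy_j+(a^2-\tau_j^2)y_j^2}{1+y_j^2}\le a^2,
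$$
where the inequality is Cauchy–Schwarz. So $e^{\nu(R_j-R_j^0)}$ is bounded. It differs from its second-order Taylor polynomial in $z_j$ by $O(\zeta_j^3)$: this follows by expansion when $\zeta_j\le1$, and from boundedness otherwise. The linear and quadratic terms are $O(\zeta_j)$ and $O(\zeta_j^2)$. By Jensen's inequality, $\sum_j\varpi_je^{\nu(R_j-R_j^0)}$ is regular.

For $N>0$, $D>-1$ and $\theta=\Psi(N)$,
$$
\frac{\Psi(N(1+D))}{\Psi(N)}=\frac{1+D}{1+\theta D}
=1+(1-\theta)D-\theta(1-\theta)D^2+\frac{\theta^2(1-\theta)}{1+\theta D}D^3.
$$
This ratio is at most $\max(1,1+D)$, and the coefficient of $D^3$ lies in $[0,1]$. The ratio is therefore regular whenever $1+D$ is. Applying this to both factors of $f$ shows that $\chi=f[z]/f[0]$ is regular. Off $\mathcal Z$ we have $\zeta>1$ and $f[z]\le1$. So for every $z$,
$$
\big|f[z]-f[0](1+\chi_1+\chi_2)\big|\le Cf[0]\zeta^3+I(z\notin\mathcal Z).\tag{9}
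$$

The original and Gaussian versions of $Z_i$ have the same first two moments, so the polynomial terms in (9) cancel between $\phi_i$ and $\phi_{i-1}$. The weights $\varpi_j$ do not depend on $z$. For either version, the conditional expectation $E_z$ thus satisfies
$$
E_z\zeta^3\le C\Delta^3+C(\ell/n)^{3/2}v^3.
$$
On $\{v\le C_1\}$ this is $O(\Delta^3)$. On that event $f[z]/f[0]\to1$ in conditional probability, uniformly, so $f[0]\le2E_zf[z]$ for large $n$. This gives the first term of (8). The failure of the bounds in Lemma 3(i), the indicator in (9), and the event $\{v>C_1\}$ contribute $o(e^{-\ell}/n)$, by parts (i), (ii) and (iii) of Lemma 3 respectively. This proves (8). Iterating gives $\phi_n=\{1+o(1)\}\phi_0+o(e^{-\ell})$.

For the Gaussian sample we may write $S=\Sigma^{1/2}g$. Then $Q^*-U$ is a convex combination of $(\operatorname{tr}\hat\Sigma_k-\operatorname{tr}\Sigma)/s$, $k=1,2$. Each of these is distributed as the mean of $n_k-1$ independent copies of $Q^*$, whose sub-exponential norm is bounded. Also $nV_j/\sigma_{jj}\sim\chi^2_n$. By Bernstein's inequality and a union bound, outside probability $o(e^{-\ell})$,
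$$
|U-Q^*|+\max_j|V_j/\sigma_{jj}-1|\le C\sqrt{L/n},\qquad M^*\le6L.
$$
On this event,
$$
|\log f(U,R)-\log f(Q^*,R^*)|\le\beta|U-Q^*|+\nu\max_j|R_j-R_j^*|\le CL^{3/2}/\sqrt n\to0.
$$
This completes the proof. The argument is unchanged if a factor of $f$ is deleted. ∎

### S.4 Proof of Theorem 1

We first prove the theorem for $(U,\max_jR_j)$, arguing along subsequences.

*Step 1: local variation of $J$.* Suppose $\Lambda(x,t)\le\lambda$ for a constant $\lambda$, so that $t\ge\log p$ eventually. Put $b=1+x_+$ and $\bar J(x,t)=J(x)\Lambda(x,t)$. Then $J\le\bar J$ everywhere, and $\bar J\le(1+\lambda)J$ at $(x,t)$.

Consider points $(x',t')$ with $x'\le x+1$ and $t'-t$ bounded. By (1) and the bound $\varphi(x')/\bar\Phi(x')\le1+x'_+$, both $\log J$ and $\log\bar J$ satisfy
$$
|\partial_{x'}|\le3b,\qquad|\partial_{t'}|\le1\tag{10}
$$
there, for large $n$. Moreover, $\partial_{t'}\log\bar J=-1/2+o(1)$.

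*Step 2: smoothing.* Fix $K\ge4$ and put $h=K^{-1/2}$. In this proof the constants $C$ do not depend on $K$. Define
$$
f^\nu_{y,z}(u,r)=\Psi\big(e^{K\{b(u-x)-y\}}\big)\,\Psi\Big(\sum_je^{\nu(r_j-t-z)}\Big),
$$
with first factor one if $x=-\infty$. We claim that
$$
f^K_{h,h}-2e^{-\sqrt K}f^K_{0,0}-f^1_{0,\sqrt K}\ \le\ I(u>x,\ \max_jr_j>t)\ \le\ (1+e^{-\sqrt K})^2f^K_{-h,-h}.\tag{11}
$$
The upper bound is immediate. For the lower bound, if $u\le x$ then $f^K_{h,h}\le2e^{-\sqrt K}f^K_{0,0}$, because $N/2\le\Psi(N)\le N$ for $N\le1$. If $\max_jr_j\le t$, then $e^{K(r_j-t-h)}\le e^{r_j-t-\sqrt K}$, so $f^K_{h,h}\le f^1_{0,\sqrt K}$. In the remaining case the indicator equals one. Lemma 4 applies to all four functions in (11).

*Step 3: Gaussian expectations.* Let $t'=t+z$, with $z$ fixed. The second factor of $f^\nu_{y,z}$ is at most
$$
I(\max_jr_j>t')+\sum_je^{\nu(r_j-t')}I(r_j\le t').
$$
Since $t'-\xi^2\ge\sqrt{t'}(\sqrt{t'}-\xi)$ for $0\le\xi\le\sqrt{t'}$,
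$$
E\big(e^{\nu(R_j^*-t')};R_j^*\le t'\big)\le\frac{2\varphi(\sqrt{t'})}{(\nu-1/2)\sqrt{t'}}\le\frac C\nu\bar\Phi(\sqrt{t'}).
$$
By Lemma 2 and Lemma 1 with $\Pi=u_ju_j^\top$, the expectation of $I(Q^*>x')$ times the second factor is therefore at most
$$
\{1+o(1)\}J(x',t')+C\nu^{-1}\bar J(x',t'),
$$
uniformly in $x'\le x$.

The first factor equals $P\{u>x+(y+\mathcal L/K)/b\}$, where $\mathcal L$ is standard logistic. Take $x'=x-(|y|+|\mathcal L|/K)/b$, apply (10), and use $Ee^{3|\mathcal L|/K}\le1+C/K$. We obtain
$$
Ef^\nu_{y,z}(Q^*,R^*)\le\{1+C/K+o(1)\}e^{3|y|}\{J(x,t+z)+C\nu^{-1}\bar J(x,t+z)\}.
$$
With $J=J(x,t)$, Step 1 now gives, in the Gaussian model,
$$
Ef^K_{-h,-h}\le\{1+Ch+o(1)\}J,\qquad Ef^K_{0,0}\le CJ,\qquad Ef^1_{0,\sqrt K}\le Ce^{-\sqrt K/3}J.
$$
By Lemma 2 and (10), also
$$
Ef^K_{h,h}\ge\Psi(e^{\sqrt K})^2P(Q^*>x+2h/b,\ M^*>t+2h)\ge\{1-Ch-o(1)\}J.
$$
Combine these bounds with (11) and Lemma 4. Letting $n\to\infty$ and then $K\to\infty$ gives
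$$
P(U>x,\ \max_jR_j>t)=\{1+o(1)\}J(x,t)+o(e^{-\ell}).\tag{12}
$$
The same argument, without the second factor and without $f^1_{0,\sqrt K}$, gives $P(U>x)=\{1+o(1)\}J(x)+o(e^{-\ell})$.

*Step 4: completion.* If $\Lambda(x,t)\to\infty$, the marginal formula gives the upper bound in (12). The lower bound follows by raising $t$, as in Step 5 of Lemma 2. Thus (12) holds uniformly.

By Lemma 3(iv), passing to $(Q,M)$ multiplies $x$ by $1+o(1/\ell)$ and $t$ by $1+o(1/L)$, at an additive cost $o(e^{-\ell})$. This changes $J(x)$ by a factor $1+o(1)$. If $t\ge\log p$, it changes $\Lambda(x,t)$ by a factor $1+o(1)$. If $t<\log p$, then $\Lambda\to\infty$ both before and after the change. ∎

### S.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Assumptions 1–4 hold if $\ell\to\infty$ slowly enough. For fixed $x$ and $t=2\log p-\log\log p+y$, we have $\kappa x_+^3\to0$, $\max_jw_jx_+t\to0$ and $2p\bar\Phi(\sqrt t)\to\pi^{-1/2}e^{-y/2}$. Theorem 1 gives the joint tail and both marginal tails, hence the stated limit. Slutsky's theorem covers other variance estimators.

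Now assume the hypotheses of LXYY. Their moment inequality with $q=4$ implies ours with $q=3$. Their Assumption 1(ii) requires $E\max_j|\delta_j|^3\le M_0^3(\log p)^{3/2}$ with $M_0^6(\log p)^{10}=o(n)$. As their variances are bounded below, it forces $(\log p)^7=o(n)$.

They also assume $\epsilon_\Omega:=\lambda_1(\Omega)/(\operatorname{tr}\Omega^2)^{1/2}=o\{(\log p)^{-1-\alpha_0}\}$. Interlacing gives $\lambda_1(\Sigma)\le\lambda_1(\Omega)$ and $\operatorname{tr}\Sigma^2\ge\operatorname{tr}\Omega^2-\lambda_1(\Omega)^2$. Hence $\epsilon=O(\epsilon_\Omega)$.

Since $\operatorname{tr}\Omega^2\le Cp\lambda_1(\Omega)$, the average of the log-basis coordinates has variance at most $\lambda_1(\Omega)/p\le C\epsilon_\Omega^2$. Subtracting this average changes every correlation by $O(\epsilon_\Omega)$. Their Assumption 4 thus gives ours, with $\Upsilon$ the union of their two exceptional sets, a slightly larger $r_0$, and $\rho=(\log p)^{-1-\alpha_1}$ for some $\alpha_1>0$. ∎

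*Proof of Proposition 1.* Let $\zeta_{ij}$ be the log-basis entries, with signs reversed in the second group. The variables $T_j=\sum_i\zeta_{ij}/(\sum_i\zeta_{ij}^2)^{1/2}$ are independent. By Hoeffding's inequality, the following hold outside probability $O(pe^{-2t})=o\{\Lambda(0,t)\}$:

- all row means are at most $1/n$ in absolute value;
- all within-group column means are $O(\sqrt{t/n})$;
- $\sum_i\zeta_{ij}^2\ge n/2$ for all $j$.

On this event, $M=\max_jT_j^2+O(t^2/n+\sqrt{t/n})=\max_jT_j^2+o(1)$.

Wang (2005, Theorem 1.2) shows that, for standardized i.i.d. summands with finite fourth moment,
$$
P(T_j\ge y)\sim\bar\Phi(y)\exp\{-\mu_3y^3/(3\sqrt n)\},\qquad0\le y=O(n^{1/6}).
$$
Applying this to both signs, as in Wu, Guo and Zhou (2026, Remark 2.2), gives $P\{T_j^2>t+o(1)\}\sim2\bar\Phi(\sqrt t)\cosh(\mu_3c^{3/2}/3)$. Independence yields the formula.

Here $\Sigma=G$, so every hypothesis other than $L=o(n^{1/3})$ holds when $L\asymp n^{1/3}$. For the two failures, take either $\log p\sim cn^{1/3}/2$ with $t=2\log p-\log\log p$, or $p=n^3$ with $t=\ell=cn^{1/3}$. ∎

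### S.6 Proof of Theorem 2

On $\mathcal T_n$ we have $x\le\sqrt{2\ell}$ and $t\le2L$, and each of $J(x)$, $J(-\infty,t)$ and $J(x,t)$ is at least $e^{-\ell}/2$. Put $\Lambda_0=2p\bar\Phi(\sqrt t)$ and $D=p^{-1}\sum_je^{w_jx_+t}\ge1$. Theorem 1 gives, uniformly,
$$
\mathcal R(x,t)\sim\frac{1-e^{-\Lambda_0D}}{1-e^{-\Lambda_0}}.
$$
The right side lies in $[1,D]$. It stays away from one if $D$ does and $\Lambda_0$ is bounded. This proves (i).

For (ii), we show that almost all $w_j$ are much smaller than $\rho$. The argument is in the spirit of Welch's bound for nearly orthogonal vectors. Let
$$
k=\Big\lfloor\frac{\log p}{4\log(1/\rho)}\Big\rfloor\asymp\frac{\log p}{\log\log p},\qquad
Y=\frac1p\sum_{j\notin\Upsilon}\mathrm{He}_{2k}(u_j^\top g),
$$
where $\mathrm{He}_{2k}$ is the monic Hermite polynomial for the standard normal law. Since $\rho^{2k}\ge p^{-1/2}$, Assumption 4 gives
$$
EY^2=\frac{(2k)!}{p^2}\sum_{j,j'\notin\Upsilon}r_{jj'}^{2k}\le2(2k)!\,\rho^{2k}.
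$$
If instead $g\sim N(0,I+2\sqrt kB)$, the mean of $Y$ is $(2k-1)!!\,(2\sqrt k)^kp^{-1}\sum_{j\notin\Upsilon}w_j^k$. The likelihood ratio of this law to $N(0,I)$ has second moment $\det(I-4kB^2)^{-1/2}\le e^{2k}$, because $k\epsilon^2\to0$. The Cauchy–Schwarz inequality and $(2k)!\le2^k\{(2k-1)!!\}^2$ now give
$$
\frac1p\sum_{j\notin\Upsilon}w_j^k\le(3\rho/\sqrt k)^k.
$$
So at most $pe^{-k}$ indices outside $\Upsilon$ have $w_j>3e\rho/\sqrt k$. By (1) and $\sqrt\ell=o(k)$, these indices and those in $\Upsilon$ contribute $o(1)$ to $D$. For all other indices, $x_+t\le C(\log p)^{3/2}$ implies
$$
w_jx_+t\le C(\log p)^{-\alpha_0}\sqrt{\log\log p}\to0.
$$
Hence $D\to1$ uniformly on $\mathcal T_n$. ∎

### S.7 Proof of Theorem 3

*The joint tail of the $p$-values.* Let $\mathsf a=-\log p_Q$, $\mathsf b=-\log p_M$ and $\lambda_b=-\log(1-e^{-b})$. Fix $b_0>0$, and let $0\le a\le2\ell$ and $b_0\le b\le2\ell$. Then $\{\mathsf a>a,\mathsf b>b\}=\{Q>x,M>t\}$, where by Mills' ratio
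$$
x_+=\sqrt{2a}+O(1),\qquad t=2(b+\log p)+O(\log L),\qquad2p\bar\Phi(\sqrt t)\sim\lambda_b\mathcal C(b).
$$
For $\tilde p_M$ the same holds with $\mathcal C\equiv1$, and the rest of the proof is identical.

Assumptions 1–4 remain true with $(1+c)\ell$ in place of $\ell$, for small $c>0$. Theorem 1 and $\epsilon L\to0$ therefore give, uniformly,
$$
P(\mathsf a>a,\mathsf b>b)=\{1+o(1)\}e^{-a}\mathcal K(a)\big\{1-e^{-\lambda_b\mathcal C(b)\mathcal D(a,b)}\big\}+o(e^{-(1+c)\ell}).\tag{13}
$$
The formula for $P(\mathsf a>a)$ omits the last factor. We use (13) only $O(\ell)$ times, and $\mathcal C(b)\ge c\ell^{-1/2}$, so the additive errors are negligible. Note also that $0\le\log\mathcal D\le C\epsilon L\sqrt\ell=o(\sqrt\ell)$.

*The Cauchy test.* Write $C_n=V_Q+V_M$ for the two weighted terms, and $q_\alpha=q^C_\alpha$. For fixed $y>0$, (13) gives
$$
P(V_Q>yq_\alpha)\sim\alpha\omega_Q\mathcal K(\ell)/y,\qquad P(V_M>yq_\alpha)\sim\alpha\omega_M\mathcal C(\ell)/y.
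$$
The probability that both events occur is $o\{\alpha\mathcal K(\ell)\}$.

Fix $h\in(0,1/2)$. Rejection implies that one term exceeds $(1-h)q_\alpha$, or that both are at least $hq_\alpha$. This gives the upper bound, up to the factor $(1-h)^{-1}$.

For the lower bound, condition on one term exceeding $(1+h)q_\alpha$. By (13) and $\mathcal K,\mathcal D\ge1$, the other $p$-value is below $e^{-h}$ with conditional probability at least $e^{-h}-o(1)$. In that case the other term is bounded below by a constant, and the test rejects for large $n$. This gives the lower bound, up to the factor $e^{-h}/(1+h)$. Let $h\to0$.

*The Fisher test.* The test rejects when $\mathsf a+\mathsf b\ge u$, where $(1+u)e^{-u}=\alpha$. Thus $ue^{-u}\sim\alpha$ and $u=\ell+O(\log\ell)$. Let $N(a,b)=\mathcal K(a)\mathcal C(b)\mathcal D(a,b)$. Bounded changes in $a$ and $b$ change $N$ by a factor $1+o(1)$.

Choose integers $k_n\to\infty$ with $\epsilon L\sqrt\ell=o(k_n)$ and $k_n=o(\sqrt\ell)$. For $b\ge k_n-1$ we have $\lambda_b\mathcal D\to0$, so the main term of (13) is $\{1+o(1)\}e^{-a-b}N(a,b)$.

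Fix a small $h>0$ and divide $(0,u-k_n]$ into equal intervals $(a,a+h']$ with $h'\to h$. On the strip $a<\mathsf a\le a+h'$, the rejection event contains $\{\mathsf b>u-a\}$ and is contained in $\{\mathsf b>u-a-2h'\}$. Taking differences in (13) and summing over the strips gives
$$
P(\mathsf a+\mathsf b\ge u,\ \mathsf a\le u-k_n)=\{1+O(h)+o(1)\}\,e^{-u}\int_{k_n}^uN(u-b,b)\,db.
$$
By (13) and $1-e^{-y}\le y$, the rest of the rejection event has probability at most
$$
P(\mathsf a>u-2)+\sum_{k=1}^{k_n}P(\mathsf a>u-k-2,\ \mathsf b>k)\le Ce^{-u}\int_0^{k_n}N(u-b,b)\,db.
$$

We check that the last integral is negligible. On $0\le b\le\sqrt\ell$, the product $\mathcal K(u-b)\mathcal D(u-b,b)$ is constant up to a factor $1+o(1)$. Also $\mathcal C(\theta b)\le\theta^{-1/2}\mathcal C(b)$ for $0<\theta\le1$. Hence
$$
\int_0^{k_n}N(u-b,b)\,db\le\{1+o(1)\}\big(k_n/\sqrt\ell\big)^{1/2}\int_0^{\sqrt\ell}N(u-b,b)\,db,
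$$
and $k_n/\sqrt\ell\to0$. Letting $h\to0$, we conclude that
$$
P(F_n\ge q^F_\alpha)\sim ue^{-u}\int_0^1N(vu,u-vu)\,dv.
$$
Since $u-\ell=O(\log\ell)$ and $\epsilon L\to0$, replacing $u$ by $\ell$ changes the integrand by a uniform factor $1+o(1)$. ∎
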